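# Policy Optimization without Importance Weights: The Exponent Is 7/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced policy gradient methods find an $\epsilon$-stationary policy with $O(\epsilon^{-3})$ trajectories, but they multiply sampled gradients by trajectory-dependent weights. This paper asks what is possible with no such weights, as attempted by the VRMPO algorithm of Yang et al. We show that VRMPO with its prescribed batch size needs $\Omega(\epsilon^{-4})$ trajectories. We then give a weight-free algorithm that needs $\tilde O(\epsilon^{-7/2})$ under the same assumption, and $\tilde O(\epsilon^{-3-1/k})$ when the log-policy has $k$ bounded derivatives. This improves the best known weight-free rate for every $k\ge2$. In a statistical query model, we prove that the exponent is optimal under coordinatewise derivative bounds, and that $\epsilon^{-3}$ is also impossible under Euclidean bounds.

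## 1 Introduction

Policy gradient (Williams, 1992) finds an $\epsilon$-stationary policy with $O(\epsilon^{-4})$ trajectories, and variance reduction lowers this to $O(\epsilon^{-3})$. The faster methods correct for the changing trajectory distribution. They multiply each gradient by a likelihood ratio (Xu et al., 2020) or by its first-order expansion (Shen et al., 2019).

VRMPO (Yang et al., 2022) is an exception. It evaluates the gradient of one trajectory at two parameters and subtracts, with no weight at all. This suggests a question:

**How fast can policy optimization be if trajectories may be re-evaluated but never reweighted?**

There are two difficulties. **1)** Re-evaluation alone misses the change of distribution, and the resulting bias is as large as the difference being estimated. **2)** A lower bound must cover all ways of choosing sampling points, evaluation points and coefficients, on problems that weighted methods solve quickly.

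Our contributions are as follows.

- We show that the $O(\epsilon^{-3})$ guarantee stated for VRMPO is false (Proposition 1).
- We propose extrapolated recursive policy optimization (ERPO), which needs $\tilde O(\epsilon^{-3-1/k})$ trajectories (Theorem 1). The key observation is that the term VRMPO misses has one more derivative than the policy gradient. With a bounded score and Hessian, the best weight-free exponent drops from $4$ to $7/2$. With a bounded third derivative, it drops from the $7/2$ of Fatkhullin et al. (2023) to $10/3$.
- We prove a matching lower bound for all weight-free statistical query algorithms, under the coordinatewise assumption of Yang et al. (Theorem 2). A second bound, with true sampling noise, shows that our estimator is optimal up to logarithms for tracking the gradient along a path (Proposition 2).

## 2 Background and Weight-Free Estimators

A policy $\pi_\theta$, $\theta\in\mathbb R^d$, generates a trajectory $\tau$ with at most $H$ actions, density $p_\theta(\tau)$ and return $|R(\tau)|\le\bar R$. Let
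$$J(\theta)=\mathbb E_{\tau\sim\pi_\theta}R(\tau),\qquad g(\tau|\theta)=R(\tau)\sum_h\nabla\log\pi_\theta(a_h|s_h).$$
Write $J^\star=\sup J$ and $\Delta=J^\star-J(\theta_0)$.

Throughout, $\|\cdot\|$ is the $\ell_1$ or the $\ell_2$ norm, and $\|\cdot\|_*$ is its dual. Fix $k\ge2$. Let $\mathcal F_k$ be the set of $C^k$ functions whose derivatives of orders $1,\dots,k$ have operator norm at most $1$ with respect to $\|\cdot\|$.

**Assumption 1.** For all $(s,a)$, the map $\theta\mapsto\log\pi_\theta(a|s)$ lies in $M\mathcal F_k$.

In the $\ell_1$ case, this says that every partial derivative of order $1,\dots,k$ is bounded by $M$. For $k=2$ it is the assumption of Yang et al. and Papini et al. (2018). The $\ell_2$ case is the form common in later work. Constants $c,C$ depend only on $k,M,H,\bar R$ unless stated otherwise. They never depend on $d$.

**Convergence criterion.** We call $\theta$ an *$\epsilon$-solution* if
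$$\|\nabla J(\theta)\|_*\le\epsilon\quad\text{and}\quad J(\theta)\ge J(\theta_0).$$
The first condition also bounds the Bregman gradient of every strongly convex mirror map. The second excludes flat regions that are worse than the initial policy.

**Definition 1.** Given trajectories $\tau_i\sim\pi_{\phi_i}$, a *weight-free estimator* is a sum
$$V=\sum_i\sum_jc_{ij}\,g(\tau_i|\theta_{ij}),\tag{1}$$
where the scalars $c_{ij}$ and points $\theta_{ij}$ are chosen without looking at $\tau_i$.

This form covers the estimators of vanilla policy gradient, of MPO and VRMPO (Yang et al.), and of N-PG-IGT (Fatkhullin et al.).

To describe its accuracy, separate the sampling parameter from the evaluation parameter:
$$b(\phi,\theta)=\mathbb E_{\tau\sim\pi_\phi}\,g(\tau|\theta),\qquad b(\theta,\theta)=\nabla J(\theta).$$
The *center* and *width* of $V$ are
$$\bar V=\sum_{i,j}c_{ij}\,b(\phi_i,\theta_{ij}),\qquad w(V)=\Big(\sum_i|c_i|^2\Big)^{1/2},\qquad |c_i|=\sup_{F\in\mathcal F_k}\Big\|\sum_jc_{ij}\nabla F(\theta_{ij})\Big\|_*.$$
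Trajectory $i$ contributes a vector of norm at most $\bar RHM|c_i|$, so $w(V)$ is the error scale in Hoeffding's inequality. The width accounts for cancellation: $g(\tau|\theta')-g(\tau|\theta)$ has width at most $\|\theta'-\theta\|$.

**Lemma 1.** Under Assumption 1 there is $L\ge1$, polynomial in $M,H,\bar R$, such that:

1. $\|g\|_*\le L$, and both $g(\tau|\cdot)$ and $\nabla J$ are $L$-Lipschitz;
2. $\big\|\frac{d^k}{ds^k}b(\phi+su,\theta)\big\|_*\le L$ whenever $\|u\|\le1$.

*Proof.* The bounds on $g$ are immediate. For $j\le k$, the chain rule gives
$$|\partial_s^jp_{\phi+su}|\le C_k(1+HM)^jp_{\phi+su}.$$
Since $p_{\phi+su}\le e^{HM|s|}p_\phi$, we may differentiate $b=\int g(\tau|\theta)\,p_{\phi+su}(\tau)\,d\tau$ under the integral. Taking $j=k$ proves part 2. Taking $j=1$ shows that $b$ is Lipschitz in its first argument. It is also Lipschitz in its second, so $\nabla J$ is Lipschitz. ∎

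Thus $b(\cdot,\theta)$ has $k$ bounded derivatives, while Assumption 1 gives $\nabla J$ only $k-1$.

## 3 The Obstacle: Unweighted Recursion Stalls

Take the Euclidean mirror map and write VRMPO as an ascent method. Each of its $K$ epochs starts with an average $G_0$ of $N_1$ on-policy gradients. It then repeats
$$\theta_{t}=\theta_{t-1}+\alpha G_{t-1},\qquad G_t=G_{t-1}+\frac1{N_2}\sum_{j=1}^{N_2}\big(g(\tau_j|\theta_t)-g(\tau_j|\theta_{t-1})\big),\quad\tau_j\sim\pi_{\theta_t}.$$
The next epoch starts from one of these iterates.

The true change of the gradient between $\theta$ and $\theta^+$ is
$$\nabla J(\theta^+)-\nabla J(\theta)=\big[b(\theta^+,\theta^+)-b(\theta^+,\theta)\big]+\big[b(\theta^+,\theta)-b(\theta,\theta)\big].\tag{2}$$
VRMPO estimates only the first bracket. As a result, $G_t$ can decay to zero while the true gradient stays nearly constant.

**Proposition 1.** Fix $c_1>0$. For every small $\epsilon$ there is an instance with $d=H=1$, $\bar R=3$ and $\Delta\le1$, satisfying Assumption 1 with $k=M=2$, with the following property. If $\alpha\le1/6$ and $N_1\ge c_1\epsilon^{-2}$, then for any $N_2$ and any epoch length, VRMPO needs $K=\Omega(\epsilon^{-2})$ epochs to achieve $\mathbb E|J'|\le\epsilon$. It therefore needs $\Omega(\epsilon^{-4})$ trajectories.

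The proof is in Appendix A. The convergence theorem for VRMPO prescribes such $\alpha$ and $N_1$ with $K=O(\epsilon^{-1})$, so it does not hold.

## 4 ERPO: Extrapolated Recursive Policy Optimization

### 4.1 Methodology

We keep the VRMPO increment and add an estimate of the second bracket in (2). To obtain it, we sample from policies far ahead along the current direction and evaluate all their trajectories at the current parameter. Because the evaluation point is fixed, Lemma 1(2) applies.

Let $\lambda_0,\dots,\lambda_{k-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,k-1$. For epoch length $m$, put
$$\gamma_j=\lambda_j(1/m)-\lambda_j(0),\qquad\text{so that }|\gamma_j|\le C/m.$$

**Algorithm 1 (ERPO).** The inputs are $\theta=\theta_0$, a radius $r\le1$ and an epoch length $m$. Set $\eta=r/m$ and repeat the following epoch.

1. Set $G$ to the average of $g(\tau|\theta)$ over $m$ fresh trajectories from $\pi_\theta$.
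2. Repeat $m$ times:
   - If $\|G\|_*\le3\epsilon/4$, return $\theta$.
   - Choose $u\in\arg\max_{\|u\|\le1}\langle G,u\rangle$ and set $\theta^+=\theta+\eta u$.
   - Draw $\tau\sim\pi_{\theta^+}$, and draw $\tau_j\sim\pi_{\theta+jru}$ for $0\le j<k$.
   - Update
$$G\leftarrow G+g(\tau|\theta^+)-g(\tau|\theta)+\sum_{j=0}^{k-1}\gamma_j\,g(\tau_j|\theta),\qquad\theta\leftarrow\theta^+.\tag{3}$$

For $k=2$, the added term is simply $\frac1m\big(g(\tau_1|\theta)-g(\tau_0|\theta)\big)$.

**Theorem 1 (Upper bound).** Let Assumption 1 hold and let $\epsilon,\beta\in(0,1)$. Put $d_*=d$ in the $\ell_1$ case and $d_*=1$ in the $\ell_2$ case. Choose
$$r=\Big(\frac{\epsilon}{8L}\Big)^{1/k},\qquad K=1+\Big\lfloor\frac{4\Delta}{\epsilon r}\Big\rfloor,\qquad m=\Big\lceil\frac{C}{\epsilon^2}\log\frac{2d_*K}{\beta}\Big\rceil .$$
With probability at least $1-\beta$, ERPO returns an $\epsilon$-solution within $K$ epochs. It then uses at most
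$$(k+2)mK=\tilde O\big(\epsilon^{-2}+\Delta\,\epsilon^{-3-1/k}\big)$$
trajectories.

The proof is in Appendix B.

| Method | Weight-free | Smoothness | Trajectories, up to logarithms |
|---|---|---|---|
| HAPG (Shen et al.), DEF-PG (Paczolay et al.) | no | $k=2$ | $\epsilon^{-3}$ |
| Vanilla policy gradient (Yuan et al.) | yes | $k=2$ | $\epsilon^{-4}$ |
| VRMPO (Yang et al.) | yes | $k=2$ | $\Omega(\epsilon^{-4})$, by Proposition 1 |
| **ERPO** | yes | $k=2$ | $\epsilon^{-7/2}$ |
| N-PG-IGT (Fatkhullin et al.) | yes | $k=3$ | $\epsilon^{-7/2}$ |
| **ERPO** | yes | $k=3$ | $\epsilon^{-10/3}$ |
| Multi-extrapolated momentum (He) | yes | $k\ge3$ | $\epsilon^{-3-1/(k-1)}$ |
| **ERPO** | yes | $k\ge2$ | $\epsilon^{-3-1/k}$ |

*Table 1. The earlier upper bounds are Euclidean. Ours hold in both norms.*

**Remark 1 (Global convergence).** Suppose that $J^\star-J(\theta)\le\Gamma\|\nabla J(\theta)\|_*+\epsilon_{\rm bias}$ for all $\theta$. Run ERPO in stages with $\epsilon_j=2^{-j}$, each starting from the previous output. Stop stage $j\ge2$ after at most $\lceil8\Gamma/r_j\rceil$ epochs.

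By Appendix B, with high probability each such stage either returns an $\epsilon_j$-solution or gains at least $\Gamma\epsilon_{j-1}$. By induction, the gap after stage $j$ is at most $\Gamma\epsilon_j+\epsilon_{\rm bias}$. Hence gap $\epsilon+\epsilon_{\rm bias}$ costs $\tilde O(\epsilon^{-2-1/k})$ trajectories. For $k=3$ the exponent is $7/3$, compared with $5/2$ for N-PG-IGT.

### 4.2 Lower Bounds

An algorithm with unrestricted access to $g(\tau|\cdot)$ can rebuild the weights. For example, if $R(\tau)=1$, integrating $g$ gives the log-likelihood ratio. We therefore use a statistical query model in the sense of Kearns (1998), in which an algorithm may rely on each estimator only up to its sampling error.

**Definition 2 (Weight-free query model).** An algorithm may order a trajectory from any $\pi_\phi$. It may query any sum $V$ of the form (1) built on the trajectories ordered so far. The answer is an arbitrary vector within distance $w(V)$ of $\bar V$ in $\|\cdot\|_*$.

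The algorithm receives no other information about the instance. It may be randomized, and all coefficients, points and the output may depend arbitrarily on earlier answers.

The model allows normalization, mirror steps, momentum, extrapolation and repeated use of old trajectories. We say that an algorithm *names* its sampling points, its evaluation points and its output, counted with multiplicity.

**Theorem 2 (Lower bound).** Put $k'=k$ in the $\ell_1$ case and $k'=2k+1$ in the $\ell_2$ case. There are $M,c>0$, depending only on $k$, such that the following holds for every small $\epsilon$ and every $Q$, in some dimension $d=\mathrm{poly}(Q/\epsilon)$.

Suppose an algorithm in the model starts at $\theta_0=0$, names at most $Q$ points, and orders at most $c\,\epsilon^{-3-1/k'}$ trajectories. Then there are an instance satisfying Assumption 1 and a valid answering rule for which it outputs an $\epsilon$-solution with probability at most $1/10$. The instance has $H=1$, finitely many actions and rewards in $\{0,1\}$.

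The proof is in Appendix C. Appendix B shows that ERPO runs in this model with $m=O(\epsilon^{-2})$. So under coordinatewise bounds the complexity in the model is $\Theta(\epsilon^{-3-1/k})$. Under the assumption of Yang et al. it is
$$\Theta(\epsilon^{-7/2}).$$

**Remark 2 (The gap comes from the weights).** Replace the increment in (3) by
$$g(\tau|\theta^+)-\frac{p_\theta(\tau)}{p_{\theta^+}(\tau)}\,g(\tau|\theta).$$
This is unbiased and has norm at most $C\eta$. The proof of Theorem 1 then works with $r=1$ and gives exponent $3$, even with adversarial errors at the Hoeffding scale.

The next bound uses true sampling noise and holds in both norms. It concerns estimation along a fixed path.

**Proposition 2.** Let $d=2$, let $M$ be a large enough constant, and let $\epsilon$ be small. Draw $n$ independent trajectories at fixed sampling points. Suppose that for each $x\in[0,1]$ some fixed weight-free estimator $V_x$ satisfies
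$$\mathbb P\big(\|V_x-\nabla J(x,0)\|_*\le\epsilon\big)\ge3/4$$
on every instance obeying Assumption 1. Then $n=\Omega(\epsilon^{-2-1/k})$.

The proof is in Appendix D. Running (3) along this segment for $\lceil1/r\rceil$ epochs attains the bound up to a logarithm.

## 5 Related Works

### 5.1 Variance Reduction with Weights

Papini et al. (2018) identified the bias caused by distribution shift and corrected it with importance weights. Xu et al. (2020) reached $\epsilon^{-3}$ by weighting the SARAH recursion of Nguyen et al. (2017). Barakat et al. (2023) control the weights by normalizing steps. Paczolay et al. (2026) and Cesani et al. (2026) control them by defensive sampling.

HAPG (Shen et al., 2019) has no likelihood ratio. However, it multiplies $g$ by $\langle\nabla\log p_\theta(\tau),\theta^+-\theta\rangle$, so it is not weight-free in our sense.

### 5.2 Extrapolation and Lower Bounds

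Sampling at an extrapolated point is the implicit gradient transport of Arnold et al. (2019). Cutkosky and Mehta (2020) analyzed it for nonconvex problems, Fatkhullin et al. (2023) applied it to policy gradient, and He (2024) extended it to several points. These methods move the sampling and evaluation parameters together, so they interpolate $\nabla J$. ERPO interpolates $b(\cdot,\theta)$ and gains one order. Its normalized steps and stopping rule follow SPIDER (Fang et al., 2018).

Our lower bound borrows the idea of a randomly hidden chain from Carmon et al. (2020) and Arjevani et al. (2023). Paczolay et al. prove $\epsilon^{-4}$ and $\epsilon^{-3}$ lower bounds for unbiased one-policy and two-policy oracles, in a model that permits parameter-dependent rewards. Unweighted re-evaluation is neither oracle. Our new ingredient places each link of the chain in the sampling distribution, where re-evaluating old trajectories cannot reveal it.

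## 6 Conclusion

Re-evaluating trajectories without weights improves on the known on-policy rates by one order of smoothness, but it does not replace importance weighting. With a bounded score and Hessian, the exponent in the weight-free query model is exactly $7/2$ under coordinatewise bounds. Under Euclidean bounds we have shown only that it lies in $[16/5,\,7/2]$. Its exact value there remains open.

## Appendix A: Proof of Proposition 1

Take one state, actions $a\in\mathbb R$, initial parameter $0$, and
$$\pi_\theta(a)=\tfrac12\operatorname{sech}^2(a-\theta),\qquad R(a)=2+\sin\nu a,\qquad\nu=16\epsilon.$$
Then $g(a|\theta)=2R(a)\tanh(a-\theta)$, so $|g|\le6$. With $X\sim\pi_0$ and $\varphi=\mathbb E\cos\nu X$, we have $J(\theta)=2+\varphi\sin\nu\theta$. For small $\epsilon$ we have $\varphi\ge1/2$, and hence $J'\ge4\epsilon$ on $|\theta|\le1/\nu$.

Within an epoch, $G_t=(1-\alpha Y_t)G_{t-1}$, where $Y_t$ is the batch average of
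$$2R(a)\int_0^1\operatorname{sech}^2\big(a-\theta_t+s(\theta_t-\theta_{t-1})\big)\,ds\ \in[0,6].$$
Thus $|G_t|\le6$, and every step has length at most $1$. It follows that
$$\mathbb E[Y_t\mid\text{past}]\ge c_0:=2\,\mathbb E\operatorname{sech}^2(|X|+1)>0 .$$
So $\mathbb E|G_t|\le(1-\alpha c_0)^t\,\mathbb E|G_0|$. The expected path length of an epoch is at most
$$\alpha\sum_t\mathbb E|G_t|\le\frac{\mathbb E|G_0|}{c_0}\le\frac{\nu+6/\sqrt{N_1}}{c_0}\le C\epsilon,$$
where $C$ depends on $c_1$.

If $K\le\epsilon^{-2}/(32C)$, Markov's inequality puts the output in $[-1/\nu,1/\nu]$ with probability at least $1/2$. Then $\mathbb E|J'|\ge2\epsilon$. ∎

## Appendix B: Proof of Theorem 1

We use the Azuma–Hoeffding inequality in Hilbert space (Pinelis, 1994, Theorem 3.5). If a martingale $(S_n)$ starts at $0$ and its increments have norms at most constants $v_i$, then
$$\mathbb P\Big(\max_n\|S_n\|_2\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_iv_i^2}\Big).$$

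**Step 1: Bias within an epoch.** Fix one step and let $B(s)=b(\theta+su,\theta)$. The conditional mean of the increment in (3) is
$$\nabla J(\theta^+)-\nabla J(\theta)+\Big[\sum_j\lambda_j(\eta/r)B(jr)-B(\eta)\Big].$$
Apply the Lagrange remainder formula to $\langle B,v\rangle$ for each $\|v\|\le1$. By Lemma 1(2), the bracket has dual norm at most
$$\frac L{k!}\prod_{j=0}^{k-1}|\eta-jr|\le L\eta r^{k-1}.$$
Over at most $m$ steps, these errors sum to at most $Lr^k=\epsilon/8$. So the center $\bar G$ always satisfies $\|\bar G-\nabla J(\theta)\|_*\le\epsilon/8$.

**Step 2: Noise within an epoch.** The difference $G-\bar G$ is a martingale with one increment per trajectory. Each increment has dual norm at most $2L/m$, $2L\eta$ or $2L|\gamma_j|$. All three are at most $C/m$, and there are at most $(k+2)m$ increments.

Apply the inequality above, to each coordinate in the $\ell_1$ case, and take a union bound over $K$ epochs. With probability at least
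$$1-2d_*Ke^{-cm\epsilon^2}\ge1-\beta,$$
we have $\|G-\bar G\|_*\le\epsilon/8$ throughout. On this event,
$$\|G-\nabla J(\theta)\|_*\le\epsilon/4.\tag{4}$$

In the query model, query the whole sum $G$ at each step. The same bounds give $w(G)\le C/\sqrt m$, so (4) holds surely once $m\ge C\epsilon^{-2}$.

**Step 3: Progress across epochs.** Assume (4). If the algorithm returns, then $\|\nabla J(\theta)\|_*\le\epsilon$. Otherwise $\langle\nabla J(\theta),u\rangle\ge\epsilon/2$. Since $\eta\le1/m\le\epsilon/(2L)$,
$$J(\theta^+)-J(\theta)\ge\frac{\eta\epsilon}2-\frac{L\eta^2}2\ge\frac{\eta\epsilon}4.$$
So $J$ never decreases, and each complete epoch gains at least $r\epsilon/4$. Completing $K$ epochs would gain more than $\Delta$, which is impossible. ∎

## Appendix C: Proof of Theorem 2

In this appendix, constants depend only on $k$.

### C.1 The instances

Fix a smooth function $\vartheta$ that equals $0$ on $[-2,2]$ and $\pi/2$ outside $(-3,3)$. Let $\Psi=\sin^2\vartheta$. Fix a smooth nondecreasing function $\Phi$ such that $\Phi=0$ on $[-1,1]$, $\Phi'$ has compact support, and
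$$\Phi'(x)\ge1+6\|\Psi'\|_\infty\qquad\text{for }2\le|x|\le3.$$
Set
$$\delta=20\epsilon,\qquad\rho=\delta^{1/k'},\qquad T=\Big\lfloor\frac1{8\|\Phi\|_\infty\delta\rho}\Big\rfloor,\qquad\Lambda=\frac1\epsilon .$$
Take $\epsilon$ small enough that $\rho\le1/8$ and $T\ge1/\epsilon$.

Split $d=TD$ coordinates into $T$ blocks of size $D$, where $D$ is chosen in C.3. An instance is a list $I=(i_1,\dots,i_T)$ with one coordinate from each block. Write $z_t=\theta_{i_t}$ and $\Psi_t=\Psi(z_t/\rho)$, and define
$$\Pi_t=\prod_{s<t}\Psi_s,\qquad\chi_t=\Pi_t(1-\Psi_t).$$
Then $\chi_t\ge0$ and $\sum_t\chi_t\le1$. Define also two radial functions,
$$\kappa=1-\Psi(\|\theta\|_2/\Lambda),\qquad\omega=\frac1{2(1+\|\theta\|_2^2/\Lambda^2)}.$$
The remaining ingredients depend on the norm:

| Norm | $\sigma$ | $y(z)$ | $A(\theta)$ |
|---|---|---|---|
| $\ell_1$ | $1$ | $z$ | $\sum_{i\le d}\log\cosh\theta_i$ |
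| $\ell_2$ | $T^{-1/2}$ | $\sigma\tanh z$ | $1/2$ |

In both cases $\delta\le\delta/\sigma\le\rho^k$, and
$$Z:=e^{-A}\prod_t\cosh y(z_t)\le1.$$

Each action $\xi\in\{\pm1\}^T$ has reward $1$ and probability
$$\pi_\theta(\xi)=\omega\,h_\xi\,2^{-T}\exp\Big(\sum_t\xi_ty(z_t)-A\Big),\qquad h_\xi=\frac12+\delta\kappa\Big[\rho\sum_t\Phi(z_t/\rho)+\frac1\sigma\sum_t\xi_t\chi_t\Big].\tag{5}$$
Here $h_\xi\in[1/4,3/4]$. One further action has reward $0$ and takes the remaining probability. If $I$ is regarded as the initial state, all instances share one policy class.

Summing (5) over $\xi$ gives
$$J=\omega Z\Big(\frac12+\delta\kappa f\Big)\le\frac38,\qquad f=\rho\sum_t\Phi(z_t/\rho)+\sum_t\chi_t\,\mu(z_t),\tag{6}$$
where $\mu(z)=\sigma^{-1}\tanh y(z)$. In both cases $|\mu(z)|\le|z|$ and $\mu'\ge0$, with $\mu'\ge1/2$ on $[-1/2,1/2]$.

### C.2 Three lemmas

**Lemma 2.** Every instance satisfies Assumption 1 with $M=C$.

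*Proof.* By polarization, it suffices to bound derivatives of order $j\le k$ along a unit direction $u$. In both cases $\|u\|_2\le1$.

We start with $\sum_t\xi_t\chi_t$, viewed as a function of $x=z/\rho$. For uniform $\zeta\in\{\pm1\}^T$, let
$$v_x(\zeta)=\exp\Big(\mathrm i\sum_t\zeta_t\vartheta(x_t)\Big)=\prod_t\big(\cos\vartheta(x_t)+\mathrm i\zeta_t\sin\vartheta(x_t)\big).$$
Its Walsh coefficient at a set $S$ has squared modulus $\prod_{t\in S}\Psi_t\prod_{t\notin S}(1-\Psi_t)$. Summing over the sets whose smallest missing element is $t$ gives $\chi_t$. Hence
$$\sum_t\xi_t\chi_t=\langle v_x,Wv_x\rangle_{L^2}$$
for a fixed operator $W$ that is diagonal in the Walsh basis and has norm at most $1$.

The $j$-th derivative of $v_x$ along a direction $\tilde u$ with $\|\tilde u\|_2\le1$ is $v_x$ times a fixed polynomial in the sums
$$\sum_t\zeta_t\,\vartheta^{(l)}(x_t)\,\tilde u_t^{\,l},\qquad1\le l\le j.$$
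Their coefficient vectors have $\ell_2$ norm at most $C$. By the Khintchine and Hölder inequalities, this derivative has $L^2$ norm at most $C$. By Leibniz's rule, the $j$-th derivative of $(\delta/\sigma)\sum_t\xi_t\chi_t$ in $\theta$ is therefore at most $C\rho^{k-j}\le C$.

The term $\delta\rho\sum_t\Phi(z_t/\rho)$ has first derivative at most $C\delta\sqrt T\le C$. For $j\ge2$, its $j$-th derivative is at most $C\delta\rho^{1-j}\le C$.

The functions $\kappa$ and $\log\omega$ have bounded derivatives, independently of $d$, because any line lies in a plane through the origin. The exponent in (5) is a sum of one-variable terms. Its $j$-th derivative is at most $C\sum_i|u_i|^j$ in the $\ell_1$ case and $CT^{-1/2}\sum_t|u_{i_t}|^j$ in the $\ell_2$ case. Both are at most $C$.

Since $h_\xi\ge1/4$, this proves the claim for each action $\xi$. It also gives $|\partial_u^j\pi_\theta(\xi)|\le C\pi_\theta(\xi)$, so $J$ has bounded derivatives. Since $J\le3/8$, so does $\log(1-J)$, the log-probability of the last action. ∎

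Say that $\theta$ *touches* coordinate $i$ if $\|\theta\|_2\le3\Lambda$ and $|\theta_i|\ge\rho$. A point touches at most $9\Lambda^2/\rho^2$ coordinates.

**Lemma 3.** Every $\epsilon$-solution touches $i_T$.

*Proof.* We have $J(0)=Z(0)/4>1/7$, whereas $J\le3/40$ when $\|\theta\|_2\ge2\Lambda$. So an $\epsilon$-solution has $\|\theta\|_2<2\Lambda$, and $\kappa=1$ near it.

Suppose that $|z_T|<\rho$. Differentiating $f$ in $z_s$ gives
$$\partial_sf=\Phi'(z_s/\rho)+\chi_s\mu'(z_s)+\frac{\Psi'(z_s/\rho)}\rho\,\Pi_s\Big[-\mu(z_s)+\sum_{t>s}\mu(z_t)(1-\Psi_t)\prod_{s<l<t}\Psi_l\Big].$$
There are two cases.

- Some $s$ has $2\rho\le|z_s|\le3\rho$. The weights in the sum total at most $1$ and vanish unless $|z_t|<3\rho$. So the bracket has absolute value at most $6\rho$, and $\partial_sf\ge1$.
- No such $s$ exists. Let $s$ be the first index with $|z_s|<2\rho$. Then $\chi_s=1$ and $\Psi'(z_s/\rho)=0$, so $\partial_sf\ge1/2$.

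Moreover, $|\partial_{i_s}\log\omega|\le1/\Lambda=\epsilon$ and $|\partial_{i_s}\log Z|\le1/T\le\epsilon$. The latter derivative is zero in the $\ell_1$ case. By (6),
$$\partial_{i_s}\log J\ge\delta/2-2\epsilon=8\epsilon.$$
Since $J>1/7$, we get $\partial_{i_s}J>\epsilon$, a contradiction. ∎

The next lemma shows that, up to a small error, the dependence on $i_t$ comes only from trajectories *sampled* at points that touch $i_{t-1}$.

**Lemma 4.** For each $t$ there is a function $b^t$, depending on $I$ only through $i_1,\dots,i_{t-1}$, with the following property. Let $c=(c_j,\theta_j)_j$ be a finite list, with $|c|$ as in Section 2. If neither $\phi$ nor any $\theta_j$ touches any of $i_t,\dots,i_T$, then
$$\Big\|\sum_jc_j(b-b^t)(\phi,\theta_j)\Big\|_*\le C_1|c|\Big(\epsilon\,\mathbf 1\{t=1\text{ or }\phi\text{ touches }i_{t-1}\}+\omega(\phi)\sum_{s\ge t}|\phi_{i_s}|\Big).$$

*Proof.* Define $\pi^t$ by (5) with $z_t,\dots,z_T$ replaced by $0$, leaving $\omega,\kappa,A$ unchanged. Put
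$$b^t(\phi,\theta)=\sum_\xi\pi^t_\phi(\xi)\nabla\log\pi^t_\theta(\xi).$$

Near a point that touches none of $i_t,\dots,i_T$, either $\kappa=0$ or $|z_s|<\rho$ for all $s\ge t$. In both cases the replacement leaves $h_\xi$ unchanged. So near such a point,
$$\pi(\xi)=\pi^t(\xi)e^{U_\xi},\qquad U_\xi=\sum_{s\ge t}\xi_sy(z_s).$$
It follows that
$$(b-b^t)(\phi,\theta_j)=\sum_\xi(\pi_\phi-\pi^t_\phi)(\xi)\,\nabla\log\pi_{\theta_j}(\xi)+\sum_\xi\pi^t_\phi(\xi)\,\nabla U_\xi(\theta_j).\tag{7}$$

*The first sum.* Let $S=\sum_{s\ge t}|\phi_{i_s}|$, so that $|U_\xi(\phi)|\le S$. Both $\pi_\phi$ and $\pi^t_\phi$ have mass at most $\omega(\phi)$ on $\{\pm1\}^T$. Hence
$$\sum_\xi|\pi_\phi(\xi)-\pi_\phi^t(\xi)|\le\omega(\phi)\min\{2,e^S-1\}\le2\omega(\phi)S.$$
By Lemma 2, the first sum in (7) contributes at most $C|c|\,\omega(\phi)S$.

*The second sum.* For $s>t$, $\pi^t$ does not depend on $\xi_s$, so $\sum_\xi\pi^t_\phi(\xi)\xi_s=0$. It depends on $\xi_t$ only through the term $(\delta/\sigma)\kappa\Pi_t\xi_t$ of $h_\xi$, so
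$$\Big|\sum_\xi\pi^t_\phi(\xi)\xi_t\Big|\le\frac\delta\sigma\,\kappa(\phi)\Pi_t(\phi).$$
The function $\theta\mapsto y(z_t)$ lies in $C\sigma\mathcal F_k$. So the second sum contributes at most $C|c|\,\delta\,\kappa(\phi)\Pi_t(\phi)$. For $t\ge2$, this vanishes unless $\phi$ touches $i_{t-1}$. ∎

### C.3 The answering rule

Let $n=\lfloor(2C_1\epsilon)^{-2}\rfloor$, so that $nT\ge c\,\epsilon^{-3-1/k'}$. Consider an algorithm that orders at most $nT$ trajectories. Phase $1$ begins at the start of the run. Phase $t\ge2$ begins when trajectory number $(t-1)n+1$ is ordered. Let $t(i)$ be the phase of trajectory $i$.

**Step 1: A simulated run.** Draw $I$ uniformly. Answer each query in phase $t$ with
$$\sum_{i,j}c_{ij}\,b^t(\phi_i,\theta_{ij}).$$
The points named in phase $t$ are determined by the algorithm's random seed and by $i_1,\dots,i_{t-1}$. They are therefore independent of $i_t,\dots,i_T$.

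Put $e_i=\omega(\phi_i)\sum_{s\ge t(i)}|(\phi_i)_{i_s}|$. Let $\mathcal E$ be the event that both of the following hold:

- (a) for every $t$, no point named in phase $t$ touches any of $i_t,\dots,i_T$;
- (b) $\sum_ie_i\le1/(2C_1)$.

By a union bound, (a) fails with probability at most $9Q\Lambda^2/(\rho^2D)$. For every $\phi$,
$$\omega(\phi)\frac{\|\phi\|_1}D\le\omega(\phi)\|\phi\|_2\sqrt{T/D}\le\Lambda\sqrt{T/D},$$
so $\mathbb E\sum_ie_i\le Q\Lambda\sqrt{T/D}$. By Markov's inequality, some $D=\mathrm{poly}(Q/\epsilon)$ gives $\mathbb P(\mathcal E)\ge9/10$.

**Step 2: The answers are valid on $\mathcal E$.** Consider a query $V$ in phase $t$. By (a), none of its sampling or evaluation points touches $i_t,\dots,i_T$. Also by (a), no sampling point from an earlier phase touches $i_{t-1}$.

By Lemma 4 and Cauchy–Schwarz, the simulated answer differs from $\bar V$ by at most
$$C_1\Big(\epsilon\sum_{i:\,t(i)=t}|c_i|+\sum_ie_i|c_i|\Big)\le C_1w(V)\Big(\epsilon\sqrt n+\sum_ie_i\Big)\le w(V).$$

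**Step 3: Conclusion.** Let the actual answering rule return the simulated answer whenever it is valid, and $\bar V$ otherwise. This rule is always valid, and on $\mathcal E$ it reproduces the simulated run.

By (a), the output then does not touch $i_T$. By Lemma 3, it is not an $\epsilon$-solution. So the success probability is at most $1/10$ on average over $I$, and hence for some fixed $I$. ∎

## Appendix D: Proof of Proposition 2

Write $\theta=(x,y)$. An action is a pair $(\xi,R)\in\{\pm1\}\times\{0,1\}$ with reward $R$, drawn according to
$$\mathbb P(\xi)=\frac{e^{\xi y}}{2\cosh y},\qquad\mathbb P(R=1\mid\xi)=\frac12+\xi\,q(x).$$
Then $J=\frac12+q(x)\tanh y$, so $\partial_yJ(x,0)=q(x)$.

The second coordinate of $g(\tau|x',y')$ is $R(\xi-\tanh y')$, which does not involve $q$. So the second coordinate of $V_x$ is the same function of the data for every $q$.

Let $\rho=\epsilon^{1/k}$ and choose $\lfloor1/(2\rho)\rfloor$ disjoint open intervals of length $2\rho$ in $[0,1]$. Fix one, with center $x_0$. Compare $q=0$ with
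$$q(x)=3\epsilon\,B\big((x-x_0)/\rho\big),$$
where $B$ is a fixed smooth bump supported in $(-1,1)$ with $0\le B\le B(0)=1$. Both instances satisfy Assumption 1, because $|q^{(j)}|\le C\epsilon\rho^{-j}\le C$ for $j\le k$.

Their values of $\partial_yJ(x_0,0)$ differ by $3\epsilon$. So $V_{x_0}$ distinguishes them with error probability at most $1/4$ under each, and the two data laws have total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$.

A trajectory contributes at most $36\epsilon^2$ to this divergence. It contributes nothing unless the first coordinate of its sampling point lies in the interval. Each interval therefore needs at least $\epsilon^{-2}/72$ trajectories. Summing over the intervals gives $n=\Omega(\epsilon^{-2-1/k})$. ∎
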